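# Geodesic Regression Can Fail to Be Unique at Every Scale: Sharp Bounds and Rigidity under Quarter Pinching

Claude

*Autonomous unpublished manuscript*

**Abstract** On a Hadamard manifold the Fréchet mean is always unique. This paper shows that the least-squares geodesic can fail to be unique, however concentrated the responses are. Let $\rho_N$ be the largest diameter below which every sample of at most $N$ observations, with covariates not all equal, has a unique best fit among all geodesics. We study universal covers of closed manifolds with strictly quarter-pinched negative curvature and dimension $n\ge3$. For odd $n\neq7$ we prove a dichotomy: either the curvature is constant and $\inf_N\rho_N>0$, or $\rho_N$ has exact order $\log N/\sqrt N$. For every $n\ge 3$, the second alternative holds for an open dense set of these metrics. In contrast, $\inf_N\rho_N>0$ on symmetric Hadamard manifolds and on universal covers of closed negatively curved surfaces.

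**Keywords** Geodesic regression · Least squares · Negative curvature · Rigidity

## 1 Introduction

An estimator defined by minimization is well defined only if the minimizer is unique. For manifold-valued data, uniqueness is usually secured by assuming that the observations lie close together. The model result concerns the Fréchet mean, which is unique for data in a ball whose radius depends on the geometry but not on the sample size (Karcher 1977; Kendall 1990). On a Hadamard manifold, meaning a complete, simply connected manifold of nonpositive curvature, no restriction is needed.

Fletcher (2013) gave a counterpart for geodesic regression on symmetric spaces. For negative curvature bounded below by $-1/r^2$, his Theorem 3 states that responses of diameter less than $r$ have a unique best fit among the $r$-close geodesics, those whose residuals are all at most $r$. He asked whether the result extends beyond symmetric spaces. He also named the $r$-close condition as a point to improve, since it may exclude the true minimizer. Later work has treated convergence rates (Schötz 2020) and robust losses (Shin and Oh 2020). Hanik and von Tycowicz (2026) prove local uniqueness for a related estimator on Lie groups, in a neighborhood that depends on the covariates. To our knowledge, the diameter needed for uniqueness among all geodesics has not been determined.

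This paper shows that Fletcher's two improvements cannot in general be made together. On symmetric Hadamard manifolds the $r$-close condition can be removed, with a possibly smaller diameter (Theorem 1). But this conclusion is destroyed by arbitrarily small perturbations of the metric. Among universal covers of closed, strictly quarter-pinched negatively curved manifolds of odd dimension $n\ge3$, $n\ne7$, it holds *only* for hyperbolic space. On all the others the admissible diameter has order $\log N/\sqrt N$ (Theorem 2). The same order holds for an open dense set of such metrics in every dimension $n\geq3$ (Theorem 3).

The cause is that one observation with an extreme covariate makes the objective sensitive to the geometry of very large spheres. The closest geometric work therefore concerns horospherical foliations. These are $C^1$ under strict quarter pinching (Hirsch and Pugh 1975), within a logarithm of $C^{1,1}$ on surfaces (Hurder and Katok 1990), and typically not $C^2$ in higher dimensions (Hasselblatt 1994). Our proof uses a rigidity theorem of Butler (2018), and it adapts the topological argument that Brin and Gromov (1980) applied to frame flows.

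## 2 Leverage in Linear Regression

We first recall the Euclidean case. A *sample* is a list $(x_i,y_i)$, $i=1,\dots,N$, with real covariates $x_i$ that are not all equal. Its *diameter* is that of the responses $y_i$. After an affine change of covariate,

$$\sum x_i=0,\qquad \sum x_i^2=N. \tag{1}$$

For $y_i\in\mathbb R^n$, the least-squares intercept is $\bar y$ and the slope is $N^{-1}\sum x_iy_i$.

The slope is bounded by the diameter $r$, but $|x_i|$ can have order $\sqrt N$. For example, take $k$ copies of $(0,0)$, $k$ copies of $(1,r)$, and one copy of $(\sqrt k,0)$. The last fitted value is asymptotic to $r\sqrt k/3$. Thus the best fit to concentrated data can travel a distance of order $r\sqrt N$.

## 3 Geodesic Regression

### 3.1 Least Squares Estimation

Let $M$ be a Hadamard manifold of dimension $n$. All metrics are smooth. A least-squares geodesic is a global minimizer over $(p,v)\in TM$ of

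$$E(p,v)=\frac12\sum_{i=1}^N d(\mathrm{Exp}(p,x_iv),y_i)^2 .$$

A minimizer exists, because bounds on the fitted values at two distinct covariates confine $(p,v)$ to a compact set.

**Definition 1** The *uniqueness diameter* $\rho_N$ of $M$ is the supremum of those $r$ for which every sample of size at most $N$ and diameter less than $r$ has exactly one minimizer.

Below, $c$ and $C$ are positive constants that depend only on $M$ and may change from line to line.

### 3.2 Uniqueness

The following theorem gives the positive side of our results.

**Theorem 1** *(a) If $M$ is the universal cover of a closed manifold of nonpositive curvature, then $\rho_N\ge c\log N/\sqrt N$.*

*(b) If $M$ is a symmetric Hadamard manifold, or the universal cover of a closed surface of negative curvature, then $\inf_N\rho_N>0$.*

The proof is a convexity estimate and is given in Appendix A.

## 4 Geodesic Regression on Pinched Manifolds

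### 4.1 Pinched Manifolds

**Definition 2** A metric on a closed manifold is *pinched* if, after rescaling, its sectional curvatures lie in $[-b^2,-1]$ for some $1\le b<2$.

Throughout Sect. 4, $M$ is the universal cover of a pinched manifold, scaled in this way, with deck group $\Gamma$ and dimension $n=m+1\ge3$. We write $SM$ for the unit tangent bundle. The action of $\Gamma$ on the boundary at infinity is minimal: a closed invariant set is empty or everything (see Eberlein 1996). We use two further results.

* **Butler (2018, Theorem 1.2 of the arXiv version).** If a closed pinched manifold of dimension at least three has nonconstant curvature, then the largest and smallest Lyapunov exponents of its geodesic flow on the unstable bundle, for Liouville measure, are different. We denote their difference by $\kappa>0$.
* **Leonard (1971).** If $m$ is even and $m\ne6$, the structure group $SO(m)$ of $TS^m$ does not reduce to a proper closed connected subgroup.

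For $v\in S_qM$, write the Jacobi equation in a parallel frame of $v^\perp$ as $Y''=R(\sigma)Y$, where $I\le R\le b^2I$. Let $A$ and $Y_t$ be the matrix solutions with

$$A(0)=0,\quad A'(0)=I,\qquad Y_t(0)=I,\quad Y_t(t)=0,$$

and let $Y_\infty=\lim Y_t$. Put $U(v,t)=-Y_t'(0)$, extended by $U(v,t)v=0$. This is the Hessian at $q$ of the distance from $\mathrm{Exp}(q,tv)$, or of the Busemann function when $t=\infty$. Standard comparison (Heintze and Im Hof 1977) gives, for unit $\xi\perp v$,

$$\|Y_t(\sigma)\|\le e^{-\sigma},\qquad \sinh t\le|A(t)\xi|\le e^{bt},\qquad 1\le \langle U\xi,\xi\rangle\le b\coth bt .$$

### 4.2 Third Derivative of the Distance Function

Let $\nu_q(y)$ be the unit vector at $q$ that points to $y$. Define

$$h^t_{q,q'}(v)=\nu_{q'}(\mathrm{Exp}(q,tv)).$$

For $t=\infty$ this is the unit vector at $q'$ asymptotic to $v$. The next lemma is a finite-distance form of the theorem of Hirsch and Pugh (1975).

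**Lemma 1** *(a) As $t\to\infty$, $U(\cdot,t)\to U(\cdot,\infty)$ in $C^1$, uniformly on $SM$. For $t\ge1$ the first derivatives are bounded, and $\|\partial_tU\|\le Ce^{-2t}$.*

*(b) Fix $L$. Uniformly for $d(q,q')\le L$, we have $h^t_{q,q'}\to h^\infty_{q,q'}$ in $C^1$ and $\partial_th^t_{q,q'}=O(e^{-2t})$. The limit is a $C^1$ diffeomorphism whose derivative is continuous in $(v,q')$.*

*(c) Let $u,\theta\in S_pM$, $0<r\le1$ and $s\ge2$. Put $y=\mathrm{Exp}(p,ru)$, $q=\mathrm{Exp}(p,s\theta)$, $f(\theta,s)=d(q,y)$ and $Z=\nu_q(y)-\nu_q(p)$. With $A=A(s)$ taken along $\theta$, and for unit $\xi\perp\theta$,*

$$\langle Z,A\xi\rangle=-\partial_\xi f=r\langle u,\xi\rangle+O(r^2),\qquad |Z|\le Cre^{-s}. \tag{2}$$

*Proof* (a) Let a dot denote differentiation along a unit-speed curve in $SM$. Integrating $(Y_t^T\dot Y_t'-Y_t'^T\dot Y_t)'=Y_t^T\dot RY_t$ gives the first of the identities

$$\dot U=\int_0^tY_t^T\dot R\,Y_t\,d\sigma,\qquad \partial_tU=-A(t)^{-1}A(t)^{-T}. \tag{3}$$

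The second follows by differentiating $Y_t(t)=0$ and using the Wronskian identity $Y_t'(t)=-A(t)^{-T}$. The variations of the geodesic and of its parallel frame are $O(e^{b\sigma})$, so $\dot R=O(e^{b\sigma})$. The integrand is therefore $O(e^{(b-2)\sigma})$, and dominated convergence proves (a).

(b) Along the unit-speed geodesic $\gamma$ from $q$ to $q'$, the direction $v$ and distance $t$ to a fixed point satisfy

$$\nabla_{\gamma'}v=-U(v,t)\gamma',\qquad t'=-\langle v,\gamma'\rangle. \tag{4}$$

Apply (a) and Gronwall's inequality to (4) and its linearization. The inverse of $h^\infty_{q,q'}$ is $h^\infty_{q',q}$.

(c) With $\gamma(\tau)=\mathrm{Exp}(p,\tau u)$, we have

$$f=s-\int_0^r\langle \gamma',h^s_{p,\gamma(\tau)}(\theta)\rangle\,d\tau .$$

By (4), the derivative of $h^s_{p,\gamma(\tau)}$ differs from parallel transport by $O(\tau)$. This gives the expansion of $\partial_\xi f$. Its expression through $Z$ holds because $A\xi\perp\nu_q(p)$. Finally, the derivative of $\nu_q$ along $\gamma$ has norm at most $1/\sinh(s-1)$. □

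For $v\in S_qM$ and $z,w\in v^\perp$, differentiate $U$ along the sphere $S_qM$ and set

$$T_v(z,w)=\langle(\partial_zU)(v,\infty)\,w,\;z\rangle .$$

This tensor vanishes in hyperbolic space. Given another point $q'$, write $h=h^\infty_{q,q'}$ and $H=Dh(v)$, and define

$$T^{q'}_v(z,w)=T_{h(v)}(Hz,H^{-T}w).$$

Thus $z$ transforms as a tangent vector to the boundary at infinity, and $w$ as a covector.

**Definition 3** The manifold is *nondegenerate at $v$* if, for all nonzero orthogonal $z,w\in v^\perp$, there is a point $q'$ with $T_v^{q'}(z,w)\ne0$.

This property depends only on the endpoint of $v$ at infinity. The endpoints where it fails form a closed $\Gamma$-invariant set. It therefore holds for every $v$ or for none, and in the first case we call $M$ *nondegenerate*.

### 4.3 Nondegeneracy

**Proposition 1** *If $n$ is odd, $n\ne7$, and the curvature is not constant, then $M$ is nondegenerate.*

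*Proof* Suppose that $M$ is degenerate. We first show that

$$T_v(z,w)=0\quad\text{for all } v\in SM\text{ and all orthogonal }z,w\in v^\perp. \tag{5}$$

Identify the boundary with a sphere $S=S_oM$. By Lemma 1, $\Gamma$ acts on $S$ by $C^1$ diffeomorphisms. It permutes the continuous tensor fields $T^{q}$, $q\in M$. Let $\mathcal N_v$ be the span of their values at $v$. The set where $\dim\mathcal N_v$ is maximal is open and invariant, hence all of $S$. So $\mathcal N$ is a continuous invariant subbundle.

Expressing $\mathcal N_v$ in all frames of $T_vS$ gives a $GL_m(\mathbb R)$-orbit $\mathcal O_v$ in a Grassmannian of tensors. For any $v_0$, the set $\{v:\mathcal O_v\subset\overline{\mathcal O_{v_0}}\}$ is closed, invariant and nonempty. Hence all these orbits have the same closure. Orbits of real algebraic actions are locally closed and homeomorphic to the corresponding coset spaces (Zimmer 1984, Chaps. 2–3). Each $\mathcal O_v$ is thus open and dense in the common closure, so the orbits coincide.

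The frames in which $\mathcal N_v$ equals a fixed subspace $\mathcal N_0$ now reduce the structure group of $TS$ to the stabilizer of $\mathcal N_0$. This algebraic group has finitely many components, and $S$ is simply connected. The structure group therefore reduces further to a connected compact subgroup of the stabilizer, which we may conjugate into $SO(m)$. By Leonard's theorem it is $SO(m)$.

Degeneracy gives a common zero $(z,w)$ of $\mathcal N_0$ with $z,w\neq0$ and $w(z)=0$. Since $SO(m)$ is transitive on the corresponding pairs of lines, (5) follows.

Now fix a great two-sphere in $S_qM$. Let $v(\tau)$ be a unit-speed great circle in it, with constant unit normal $w$. Since $Uv=0$,

$$\frac{d}{d\tau}\langle U(v,\infty)w,v'\rangle=T_v(v',w)=0 .$$

So $\mu=\langle Uw,v'\rangle$ is constant on each great circle.

The symmetric form $U$, restricted to the two-sphere, is scalar at some point $v_0$, since otherwise its eigenspaces would give a continuous line field. Hence $\mu=0$ on every great circle through $v_0$. Any other great circle meets one of these orthogonally. At that point the tangent and normal are exchanged, so $\mu=0$ there too, by symmetry of $U$.

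It follows that $U(v,\infty)$ is scalar on $v^\perp$ for every $v$. The Riccati equation $U'=U^2-R$ shows that $R$ is scalar. By Schur's lemma the curvature is constant. □

**Proposition 2** *On a closed manifold of dimension $n\ge3$, nondegeneracy holds for a $C^\infty$-open and dense subset of the pinched metrics.*

*Proof* By compactness, finitely many points $q'$ witness nondegeneracy at a given $v$. By (3), (4) and dominated convergence, the corresponding tensors depend continuously on the metric. This proves openness.

For density, take a shortest closed geodesic $\gamma$, which is embedded. Let $P_\sigma$ be a smooth field of symmetric trilinear forms on its normal bundle. In Fermi coordinates $(\sigma,x)$, multiply the metric by $\exp(2\chi(x)P_\sigma(x,x,x))$, where $\chi$ is a cutoff equal to one near $\gamma$. For small $P$ the new metric is pinched.

The two-jet of the metric along $\gamma$ is unchanged. So are $A$ and $Y_\infty$ along a lift of $\gamma$. The maps $H$ between points of this lift are also unchanged, because the linearization of (4) there is $z'=Uz$. By the formula for curvature under a conformal change, the variation $\dot R$ associated with a normal Jacobi field $J$ changes by $6P(J,\cdot,\cdot)$.

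On the lift, put $v=\gamma'(0)$ and $q_j=\gamma(\tau_j)$ for $j=1,\dots,2m$, with the $\tau_j$ distinct modulo the period. By (3), $T^{q_j}_v(z,w)$ changes by exactly

$$\ell_j(P)=6\int_0^\infty P_{\tau_j+\sigma}\big(A(\sigma)z_j,\,Y_\infty(\sigma)z_j,\,Y_\infty(\sigma)w_j\big)\,d\sigma .$$

Here the Jacobi fields start at $q_j$, and $z_j=Hz$, $w_j=H^{-T}w$.

Sum this integral over periods to write $\ell_j$ as integration against a kernel on the closed geodesic. The series and its derivative converge uniformly because $b<2$. The kernel is continuous, and it is $C^1$ except at $\tau_j$. There its derivative jumps by six times the symmetric product $z_jz_jw_j\neq0$. Hence $\ell_1,\dots,\ell_{2m}$ are linearly independent.

The orthonormal pairs $(z,w)$ form a compact manifold of dimension $2m-3$. We can therefore choose a finite-dimensional space $\mathcal P$ of fields such that $(\ell_j):\mathcal P\to\mathbb R^{2m}$ is onto for every pair. The equations $T_v^{q_j}(z,w)+\ell_j(P)=0$ then define a manifold of triples $(P,z,w)$ of dimension $\dim\mathcal P-3$. Its projection to $\mathcal P$ has measure zero. Every small $P$ outside this projection gives nondegeneracy at $v$. □

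### 4.4 Failure of Uniqueness

We can now state the main results.

**Theorem 2** *Let $M$ be the universal cover of a closed pinched manifold of odd dimension $n\ge3$, $n\ne7$. If the curvature is constant, then $\inf_N\rho_N>0$. Otherwise, for all sufficiently large $N$,*

$$c\,\frac{\log N}{\sqrt N}\ \le\ \rho_N\ \le\ \frac{36}{\kappa}\,\frac{\log N}{\sqrt N}. \tag{6}$$

**Theorem 3** *On a closed manifold of any dimension $n\ge3$, the universal cover satisfies (6), for all sufficiently large $N$, for a $C^\infty$-open and dense subset of the pinched metrics.*

The first step turns uniqueness into a bound on second derivatives. It is a degree argument of the kind used for Chebyshev sets (compare Klee 1961). From here to the end of this section, $\nabla$ and $\Delta$ act on $\theta$ in the round sphere $S_pM$.

**Lemma 2** *Let $0<r\le1$, $2\le s\le r\sqrt N/6$ and $\rho_N>3r$. Then the function $f$ of Lemma 1(c) satisfies*

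$$\int_{S_pM}|\Delta f(\theta,s)|\,d\theta\le Cs .$$

*Proof* Fix $\theta$, and parameterize geodesics by $(\gamma(0),\gamma(1))\in M\times M$. Let $\mathcal B$ be the closed ball of radius $r$ about $(p,\mathrm{Exp}(p,r\theta))$ in the product metric. Put $k=\lfloor16s^2/r^2\rfloor+1$. For $(a,a')\in\mathcal B$, form the sample

$$k\text{ copies of }(0,a),\qquad k\text{ copies of }(1,a'),\qquad\text{one copy of }(s/r,\,y).$$

It has size at most $N$ and diameter at most $3r$. So it has a unique minimizer $\pi(a,a')\in M\times M$.

The geodesic with parameters $(a,a')$ has only one nonzero residual, of size at most $3s+2r\le4s$. Comparing energies shows that $\pi$ moves each point of $\mathcal B$ by at most $4s/\sqrt k<r$. Uniqueness and compactness make $\pi$ continuous. On $\partial\mathcal B$, the geodesic homotopy from the identity to $\pi$ avoids the center. By degree theory, the center equals $\pi(a,a')$ for some $(a,a')\in\mathcal B$.

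For this sample, keep $p$ fixed and move $\theta$ along a unit-speed great circle. The point $\mathrm{Exp}(p,r\theta)$ has speed and acceleration $O(r)$ and starts within $r$ of $a'$. The first $2k$ terms of the energy therefore have second derivative $O(kr^2)=O(s^2)$. Minimality gives $(f^2)''\ge-Cs^2$.

Since $f\ge s/2$, and $|f'|\le C$ by (2), we obtain $f''\ge-Cs$. As $\theta$ was arbitrary, $\Delta f\ge-Cs$ everywhere. The claim follows from $\int\Delta f\,d\theta=0$. □

Let $\alpha_+$ and $\alpha_-$ be the largest and smallest singular values of $A(s)$ along $\theta$. The ratio $\Lambda(\theta,s)=\alpha_+/\alpha_-$ measures how far the exponential map is from being conformal on spheres.

**Lemma 3** *Let $M$ be nondegenerate. There are $r_0,s_0>0$ such that, if $r\le r_0$, $s_0\le s\le r\sqrt N/12$ and $\rho_N>3r$, then for every $p$,*

$$\int_{S_pM}\Lambda(\theta,s)^2\,d\theta\le Cs^2/r^2 .$$

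*Proof* Continuity and cocompactness give constants $L,\eta>0$ with the following property. Whenever $v\in S_qM$ and unit vectors $z,w\in v^\perp$ satisfy $|\langle z,w\rangle|\le\eta$,

$$|T_v^{q'}(z,w)|\ge\eta\quad\text{for all $q'$ in some ball of radius $\eta$ inside }B(q,L). \tag{7}$$

Take an orthonormal basis $u_1,\dots,u_n$ of $T_pM$. Let $f_i$ and $Z_i$ be as in Lemma 1(c) with $u=u_i$, regarded as functions of the point $\mathrm{Exp}(p,\sigma\theta)$. Put

$$\zeta_i=\tfrac12|Z_i|^2=1-\partial_\sigma f_i,\qquad \delta=r^2e^{-4s},\qquad Q=\sum_i\frac{|\nabla\zeta_i|^2}{\zeta_i+\delta}.$$

We bound the integral of $Q$ from both sides, dropping the index $i$ where possible. If $U_y$ and $U_p$ denote the Hessians of the distances from $y$ and $p$, then

$$d\zeta(W)=-\langle(U_y-U_p)W,Z\rangle. \tag{8}$$

*Upper bound.* By (8), $|\partial_\sigma\zeta|=\langle U_yZ,Z\rangle\le C\zeta$. Thus $g=\log(1+\zeta/\delta)$ satisfies $|\partial_\sigma g|\le C$, and $0\le g\le Cs$ by (2). Let $\chi(\sigma)\geq 0$ be a cutoff with bounded derivative, equal to one for $|\sigma-s|\le L$ and zero for $|\sigma-s|\ge L+1$. Integration by parts in $\theta$ and then in $\sigma$ gives

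$$\iint\chi\frac{|\nabla\zeta|^2}{\zeta+\delta}=\iint\chi g\,\partial_\sigma\Delta f=-\iint\partial_\sigma(\chi g)\,\Delta f .$$

For $s_0\ge L+3$, Lemma 2 applies throughout the support of $\chi$. Hence

$$\int_{s-L}^{s+L}\!\int Q\,d\theta\,d\sigma\le Cs^2. \tag{9}$$

*Lower bound.* Fix $q=\mathrm{Exp}(p,s\theta)$ and put $v=\nu_q(p)$. Apply (2) to a unit vector $\xi$ with $|A\xi|=\alpha_-$, choosing $i$ with $|\langle u_i,\xi\rangle|\ge n^{-1/2}$. For small $r_0$, the vector $Z=Z_i(q)$ satisfies

$$|Z|\ge cr/\alpha_-\ge cre^{-bs}. \tag{10}$$

Let $z$ be the normalized projection of $Z$ to $v^\perp$. Let $w\in v^\perp$ be a unit vector with $|A^{-1}w|=1/\alpha_+$. By (2), $|\langle Z,w\rangle|\le Cr/\alpha_+$, so $|\langle z,w\rangle|\le C/\Lambda$. Thus (7) applies whenever $\Lambda$ exceeds a constant $\Lambda_0$.

Let $q'\in B(q,L)$, and let $A_*$ be the Jacobi matrix from $p$ to $q'$. Put $H_s=Dh^s_{q,q'}(v)$. For $y$ within distance one of $p$,

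$$\nu_{q'}(y)=h_{q,q'}^{d(q,y)}(\nu_q(y)). \tag{11}$$

Letting $r\to0$ in (2) shows that the transpose of $D\nu_q(p)$ is $A^{-1}:v^\perp\to T_pM$. Differentiating (11) at $y=p$ and using Lemma 1(b), we get

$$A_*^{-1}H_s^{-T}=A^{-1}+O(e^{-2s}).$$

The singular values of $A^{-1}$ are at least $e^{-bs}$, and $b<2$. Therefore, for large $s_0$ and $w'=H_s^{-T}w$,

$$|A_*^{-1}w'|\le2/\alpha_+,\qquad \det A_*\le C\det A. \tag{12}$$

In the next formulas, $o(1)$ tends to zero as $s\to\infty$, uniformly in all other variables. By (2) and (10), $|Z|=o(1)$ and $re^{-2s}=o(|Z|)$. Changing a distance parameter by at most $r$ thus changes $h$ and $U$ by $o(|Z|)$. Lemma 1 and (11) give, at $q'$,

$$Z_i(q')=|Z|\big(Hz+o(1)\big),\qquad U_y-U_p=|Z|\big((\partial_{Hz}U)(h^\infty_{q,q'}(v),\infty)+o(1)\big).$$

Substitution in (8) yields

$$d\zeta_i(w')=-|Z|^2\big(T^{q'}_v(z,w)+o(1)\big).$$

Also $\zeta_i(q')+\delta\le C|Z|^2$, by (10). On the ball provided by (7), we conclude from (12) and (10) that

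$$Q(q')\ge c|Z|^2\alpha_+^2\ge cr^2\Lambda(\theta,s)^2 .$$

That ball has volume at least $c$. Using (12) again, whenever $\Lambda\ge\Lambda_0$ we have

$$\frac{r^2\Lambda^2}{\det A}\le C\int_{B(q,L)}\frac{Q(q')}{\det A_*}\,d\mathrm{vol}(q').$$

Integrate over these $q$ with respect to the area $\det A\,d\theta$ of the sphere of radius $s$. For each $q'$, the part of this sphere within distance $L$ has area at most $\mathrm{vol}\,B(q',L+1)\le C$, because the outward radial flow expands area. Since $d\mathrm{vol}=\det A_*\,d\theta\,d\sigma$, we obtain

$$r^2\int_{\Lambda\ge\Lambda_0}\Lambda^2\,d\theta\le C\int_{s-L}^{s+L}\!\int Q\,d\theta\,d\sigma .$$

Combining this with (9) proves the lemma. □

*Proof (Theorems 2 and 3)* Theorem 1 gives the constant curvature case and the lower bound in (6). By Propositions 1 and 2, it remains to prove the upper bound when $M$ is nondegenerate. The curvature is then nonconstant, so $\kappa>0$ by Butler's theorem.

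Let $Y^u$ be the unstable Jacobi matrix along $\theta$, with $Y^u(0)=I$. Then

$$A=(Y^u-Y_\infty)\big(U(\theta,\infty)+U(-\theta,\infty)\big)^{-1}.$$

Since $|Y^u(s)\xi|\ge e^s|\xi|$ and $\|Y_\infty(s)\|\le e^{-s}$, for $s\geq1$ the singular values of $A(s)$ are comparable to those of the geodesic flow on the unstable bundle. By subadditivity, the Liouville average of $\log\Lambda(\cdot,s)$ is at least $\kappa s-C$. Jensen's inequality gives a point $p$ with

$$\int_{S_pM}\Lambda^2\,d\theta\ge ce^{2\kappa s}.$$

Take $s=\kappa^{-1}\log N$ and $r=12s/\sqrt N$. For large $N$ we have $r\le r_0$ and $s\ge s_0$. If $\rho_N>3r$, Lemma 3 gives $cN^2\le CN$, which is false for large $N$. Hence $\rho_N\le3r$. □

## 5 Discussion

A uniqueness diameter independent of the sample size is automatic for the Fréchet mean on a Hadamard manifold. For geodesic regression, Theorem 2 shows that it characterizes constant curvature among the pinched covers of odd dimension other than seven. By Theorem 3, every closed hyperbolic manifold of dimension at least three has arbitrarily small smooth perturbations whose covers carry samples of arbitrarily small diameter with two distinct best fits. No bounds on the curvature and finitely many of its derivatives, if they admit a neighborhood of the hyperbolic metric, can prevent this.

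These examples concern the unrestricted estimator and use one observation of high leverage. They do not exclude an extension of Fletcher's theorem that keeps the $r$-close condition. High leverage is essential: if the normalized covariates (1) stay bounded, the argument of Appendix A gives a diameter independent of $N$. We do not know whether the full dichotomy holds in even dimensions, in dimension seven, or, with symmetric spaces as the exceptions, without pinching.

## Appendix A: Proof of Theorem 1

Assume (1), let the diameter be less than a small number $r$, and put $o=y_1$. Comparing a minimizer $\gamma$ with the constant geodesic at $o$ gives $N^{-1}\sum d(\gamma(x_i),o)^2\le4r^2$. The function $d(\gamma(x),o)^2-|v|^2x^2$ is convex, so Jensen's inequality yields

$$d(p,o)^2+|v|^2\le4r^2 .$$

Use normal coordinates at $o$ for points and the radially parallel frame for vectors. It suffices to show that $E$ is strictly convex on $\{|p|,|v|\le2r\}$. On this set $|x_iv|\le2r\sqrt N$.

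**A Convexity Criterion:** Let $\Psi(p,G)$ be the Hessian at $p$ of half the squared distance from $\mathrm{Exp}(p,G)$. It is smooth, $\Psi(p,0)=I$, and

$$\Psi(p,t\theta)=\theta\theta^T+tU(\theta,t)\qquad(|\theta|=1). \tag{13}$$

Suppose that for some $\beta\ge1$, and all $|p|\le1$ and $|G|\le2r\sqrt N+1$,

$$\|\partial_p^i\partial_G^j\Psi\|\le\beta(1+|G|)^i,\qquad1\le i+j\le2. \tag{14}$$

We claim that $E$ is strictly convex if $\beta^3r\le c$.

Fix a response $y$. Put $p_\tau=p+\tau(y-p)$ and $G_\tau=\mathrm{Log}(p_\tau,\mathrm{Exp}(p,w))$. Let $\Theta(p)$ convert coordinate components to frame components, and let $\omega$ be the connection form. Then $G_0=w$ and

$$G_\tau'=-\Phi(p_\tau,G_\tau)(y-p),\qquad \Phi(p,G)\xi=\Psi(p,G)\Theta(p)\xi+\omega_p(\xi)G .$$

The function $\Phi$ satisfies (14) with $C\beta$ in place of $\beta$, and $\Phi(0,0)=I$. Also $\big||G_\tau|-|w|\big|\le Cr$. Differentiating the equation and applying Gronwall's inequality gives, in turn,

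$$\partial_wG=I+O(\beta r),\qquad \partial_w^2G=O(\beta r),\qquad \partial_pG=\tau I+O(\beta(r+|w|)),$$
$$\partial_p\partial_wG=O(\beta^2(1+|w|)),\qquad \partial_p^2G=O(\beta^3(1+|w|)^2).$$

The function $F(p,w)=\frac12d(\mathrm{Exp}(p,w),y)^2$ can be written as

$$F=\tfrac12|w|^2-\int_0^1\langle G_\tau,\Theta(p_\tau)(y-p)\rangle\,d\tau .$$

The second factor in the integrand is $O(r)$. Its first derivative in $p$ is $-I+O(r)$ and its second is $O(1)$. Therefore

$$F_{ww}=I+O(\beta^3r),\quad F_{pw}=I+O(\beta^3(r+|w|)),\quad F_{pp}=I+O(\beta^3(r+|w|+|w|^2)).$$

Substitute $w=x_iv$ and average, using (1) and $|v|\le2r$. The Hessian of $E/N$ in $(p,v)$ is $I+O(\beta^3r)$, which proves the claim.

It remains to bound $\beta$. The range $|G|\le1$ is covered by cocompactness of the isometry group.

**Compact Quotients:** We have $U=A(t)^{-1}\tilde A(t)$, where $\tilde A$ solves the Jacobi equation with $\tilde A(0)=I$ and $\tilde A'(0)=0$. Gronwall's inequality bounds $A$, $\tilde A$ and their first two derivatives in $(\theta,t)\in SM\times[1,\infty)$ by $Ce^{Ct}$. Nonpositive curvature gives $\|A(t)^{-1}\|\le1$ for $t\ge1$. So (14) holds with $\beta=C\exp(Cr\sqrt N)$. The criterion is met by $r=c\log N/\sqrt N$ for small $c$, which proves (a).

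**Symmetric Spaces:** The regression problem splits over a Euclidean factor, so assume that $M$ has noncompact type, with Cartan decomposition $\mathfrak k\oplus\mathfrak p$. Our frame is induced by transvections, and

$$\Psi(p,G)=\psi(\mathrm{ad}\,G)|_{\mathfrak p},\qquad\psi(x)=x\coth x .$$

Here $\mathrm{ad}\,G$ is symmetric for the Cartan inner product. Since $\psi$ is Lipschitz, it defines a Lipschitz function of symmetric matrices in the Frobenius norm. This bounds the first derivative.

Since $\psi''$ is an even Schwartz function, there is an integrable $k$ with

$$\psi(x)=1+\int\frac{1-\cos\lambda x}{\lambda^2}\,k(\lambda)\,d\lambda .$$

By Duhamel's formula, the second derivative of $X\mapsto\cos\lambda X$ on symmetric matrices has norm at most $\lambda^2$. Thus (14) holds for all $G$ with $\beta=C$.

**Surfaces:** Scale the curvature into $[-b^2,-1]$, with $b$ now arbitrary. The Jacobi matrices are scalars, and (3) remains valid for finite $t$. Let $\varphi_\sigma$ be the geodesic flow. The function $j(\sigma)=1/Y_\infty(\sigma)$ is a multiplicative cocycle with $1\le j'/j\le b$.

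We have $Y_t\le1/j$ and $A=j^{-1}\int_0^\sigma j^2$. So $A\le j$, and $A\ge cj$ for $\sigma\ge1$. It follows that $\|D\varphi_\sigma\|\le Cj(\sigma)$. Variation of constants gives

$$\|D^2\varphi_\sigma\|+|\dot A(\sigma)|\le C\int_0^\sigma\frac{j(\sigma)}{j(\tau)}\,j(\tau)^2\,d\tau\le Cj(\sigma)^2 .$$

Thus $\dot R=O(j)$ and $\ddot R=O(j^2)$. By (3), $\dot U=O(1)$ for all $t>0$. The formula

$$Y_t(\sigma)=\exp\Big(-\int_0^\sigma U(\varphi_\tau\theta,t-\tau)\,d\tau\Big)$$

then gives $\dot Y_t=O(jY_t)=O(1)$. Differentiating (3) once more, we obtain

$$\ddot U=\int_0^t\big(Y_t^2\ddot R+2Y_t\dot Y_t\dot R\big)\,d\sigma=O(t).$$

For $t\ge1$, the function $\partial_tU=-A^{-2}$ and its first derivatives are $O(e^{-t})$. In (13), each angular derivative with respect to $G=t\theta$ carries a factor $1/t$. These bounds therefore give (14) for all $G$ with $\beta=C$, which completes the proof of (b). □

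## References

Brin, M., & Gromov, M. (1980). On the ergodicity of frame flows. *Inventiones Mathematicae*, *60*, 1–7.

Butler, C. (2018). Rigidity of equality of Lyapunov exponents for geodesic flows. *Journal of Differential Geometry*, *109*, 39–79. arXiv:1501.05997.

Eberlein, P. (1996). *Geometry of nonpositively curved manifolds*. Chicago: University of Chicago Press.

Fletcher, P. T. (2013). Geodesic regression and the theory of least squares on Riemannian manifolds. *International Journal of Computer Vision*, *105*, 171–185.

Hanik, M., & von Tycowicz, C. (2026). Bi-invariant geodesic regression: Existence, uniqueness, and convergence. arXiv:2609.31526.

Hasselblatt, B. (1994). Regularity of the Anosov splitting and of horospheric foliations. *Ergodic Theory and Dynamical Systems*, *14*, 645–666.

Heintze, E., & Im Hof, H.-C. (1977). Geometry of horospheres. *Journal of Differential Geometry*, *12*, 481–491.

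Hirsch, M. W., & Pugh, C. C. (1975). Smoothness of horocycle foliations. *Journal of Differential Geometry*, *10*, 225–238.

Hurder, S., & Katok, A. (1990). Differentiability, rigidity and Godbillon–Vey classes for Anosov flows. *Publications Mathématiques de l'IHÉS*, *72*, 5–61.

Karcher, H. (1977). Riemannian center of mass and mollifier smoothing. *Communications on Pure and Applied Mathematics*, *30*, 509–541.

Kendall, W. S. (1990). Probability, convexity, and harmonic maps with small image I: Uniqueness and fine existence. *Proceedings of the London Mathematical Society*, *61*, 371–406.

Klee, V. (1961). Convexity of Chebyshev sets. *Mathematische Annalen*, *142*, 292–304.

Leonard, P. (1971). G-structures on spheres. *Transactions of the American Mathematical Society*, *157*, 311–327.

Schötz, C. (2020). Nonparametric regression in nonstandard spaces. arXiv:2012.13332.

Shin, H.-Y., & Oh, H.-S. (2020). Robust geodesic regression. arXiv:2007.04518.

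Zimmer, R. J. (1984). *Ergodic theory and semisimple groups*. Boston: Birkhäuser.
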